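# Complete Descriptions for Range Assignment Problems with Connectivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann and Buchheim determined the polyhedra of three range assignment models in the case where every network topology is feasible. For directed graphs, we extend their result to all intersecting supermodular connectivity requirements. These include unicast, convergecast, and node-disjoint paths from several sources to a sink. For unicast and disjoint paths, separation reduces to maximum flow in the standard model and to minimum cost flow in the most compact model. In the intermediate model, it is as hard as sparse linear feasibility. For directed multicast with $k$ terminals and $m$ arcs, we give extended formulations of size $O(3^k m)$ and show that an exponential dependence on $k$ is necessary. In undirected graphs, requiring a single path already makes linear optimization over all three polyhedra NP-hard.

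## 1 Introduction

In a wireless network, a node pays only for the most expensive link that it serves, since the same transmission reaches all cheaper receivers. Range assignment problems ask for a network of prescribed connectivity that minimizes the sum of these payments. Their integer programming models thus combine weighted maxima with connectivity constraints. The quality of an LP-relaxation depends on how well it captures the interaction of the two.

Baumann and Buchheim [6] compared three such models. They use a binary variable for each possible range, a continuous variable for each node, and a single continuous variable, respectively. In the absence of connectivity constraints, Baumann and Buchheim described all three convex hulls and separated the exponentially many inequalities of the last two in $O(m\log m)$ time. These inequalities are also known as star or mixing inequalities [3, 17]. The description was later extended to arbitrary submodular functions [5]; see also [18]. The side constraints studied since then include cardinality and knapsack constraints [1, 19] and a lower bound on the sum of the continuous variables [18].

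For connectivity constraints, cut and flow formulations are well established [2, 4, 26]. It is also known that minimizing power reduces to minimizing cost when the nodes need only one outgoing arc each [20, 25]. These results concern nonnegative objectives, and to our knowledge the three convex hulls have not been determined under connectivity constraints. Adding a description of the feasible topologies to the inequalities of [6] is not enough: even for a single path, the resulting bound can be too small by a factor linear in the number of nodes.

In this paper, we determine all three convex hulls for directed graphs under any intersecting supermodular requirement. The zero requirement gives back the directed case of [6]. In the standard model, one additional class of inequalities with coefficients zero and one suffices. In the two smaller models, each new inequality divides the transmission costs between a star inequality and a classical network problem. For node-disjoint paths to a sink, we separate from the first and third polyhedra by flow computations on $O(m)$ arcs. The second polyhedron behaves differently, as its membership problem encodes general systems of linear equations over a box.

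We also locate limits of such extensions. For directed multicast, the worst-case size of a complete formulation is exponential in the number of terminals and otherwise linear. For undirected graphs, which [6] covers as well, there is no extended formulation of polynomial size even if only two nodes have to be connected.

Section 2 introduces the models and the requirements. Section 3 relates the constrained polyhedra to the unconstrained ones, and Section 4 contains the main theorem. Section 5 treats separation for paths, the multicast problem, and undirected graphs.

## 2 Models and Network Topologies

Let $G=(V,E)$ be a graph with $m$ edges and without loops or isolated nodes, and let $c\in\mathbb Q^E_{\ge0}$. The set $E_v$ consists of the arcs leaving $v$ if $G$ is directed, and of the edges incident to $v$ otherwise. We identify edge sets with their incidence vectors and write $x(A)=\sum_{e\in A}x_e$. For a nonempty set $X\subseteq\{0,1\}^E$ of topologies, the range assignment problem is

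$$\min\Big\{\sum_{v\in V}f_v(x)\ \Big|\ x\in X\Big\},\qquad f_v(x)=\max\{c_ex_e\mid e\in E_v\},\tag{1}$$

where an empty maximum is zero.

### 2.1 The Standard Model

We use the incremental form of the standard model, with one variable for each distinct range. Let $c_{v,1}<\dots<c_{v,d_v}$ be the costs occurring in $E_v$. Put $c_{v,0}=0$ and $\Delta_{v,i}=c_{v,i}-c_{v,i-1}$. The *level* $\ell_v(e)$ of $e\in E_v$ is the index of its cost, and

$$E_{v,i}=\{e\in E_v\mid \ell_v(e)\ge i\}.$$

The variable $u_{v,i}$ indicates that $v$ can serve the edges of level $i$. The constraints are

$$1\ge u_{v,1}\ge\dots\ge u_{v,d_v},\qquad 0\le x_e\le u_{v,\ell_v(e)}\qquad(v\in V,\ e\in E_v).\tag{2}$$

We set $u_{v,d_v+1}=0$. A *feasible solution* is a binary solution of (2) with $x\in X$. The convex hull of the feasible solutions is $P_1(X)$.

### 2.2 The Mixed-Integer Models

The two models introduced in [6] lead to the polyhedra

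$$P_2(X)=\operatorname{conv}\{(x,y)\in X\times\mathbb R^V\mid y_v\ge f_v(x)\text{ for all }v\},$$

$$P_3(X)=\operatorname{conv}\Big\{(x,y)\in X\times\mathbb R\ \Big|\ y\ge\sum_v f_v(x)\Big\}.$$

Every feasible solution satisfies $\sum_i\Delta_{v,i}u_{v,i}\ge f_v(x)$, with equality for the smallest admissible $u$. Hence

$$P_2(X)=\Big\{(x,y)\ \Big|\ \exists u:\ (x,u)\in P_1(X),\ \ y_v\ge\sum_i\Delta_{v,i}u_{v,i}\text{ for all }v\Big\}.\tag{3}$$

The same holds for $P_3(X)$ with the single condition $y\ge\Delta^\top u$.

The *size* of an extended formulation is its number of inequalities. The minimum size does not increase when passing to a face or a linear image. A formulation of $P_1(X)$ or $P_2(X)$ yields one of $P_3(X)$ with at most one more inequality.

### 2.3 Connectivity Requirements

We call $X$ *monotone* if it is closed under adding edges. Let $G$ be directed, and let $\delta(S)$ be the set of arcs leaving $S\subseteq V$. An *intersecting supermodular requirement* is a function $p\colon\mathcal F\to\mathbb Z$ on a family $\mathcal F$ of nonempty node sets with the following property. Whenever $S,S'\in\mathcal F$ intersect, both $S\cap S'$ and $S\cup S'$ belong to $\mathcal F$, and

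$$p(S)+p(S')\le p(S\cap S')+p(S\cup S').$$

Let $X_p$ consist of all arc sets in which, for every $S\in\mathcal F$, at least $p(S)$ *distinct nodes* have an arc leaving $S$. This set is monotone. In the following examples, $t$ is a fixed sink and $\mathcal F$ contains all nonempty subsets of $V\setminus\{t\}$.

(a) Let $p(S)=|S\cap R|$ for a set $R\subseteq V\setminus\{t\}$ of sources. By Menger's theorem, a topology is feasible if and only if it contains paths from all sources to $t$ that share no node except $t$. We denote this set of topologies by $X_R$. The case $R=\{s\}$ is *unicast*, and $R=\emptyset$ is the unconstrained case.

(b) Let $p(S)=1$ for all $S$. Then every node must reach $t$. This is *convergecast*.

Every topology that sends a signal from $s$ to several terminals is a unicast topology for each of them. The inequalities for (a) are therefore valid for all multicast and broadcast problems.

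To see that new inequalities are needed, join $s$ to a node $s'$ by an arc of cost zero. Then join $s'$ to $t$ by $n$ disjoint paths, each with a first arc of cost one and a second arc of cost zero. The average $x$ of the $n$ paths from $s$ to $t$ lies in $\operatorname{conv}X_{\{s\}}$, and $(x,1/n)\in P_3(\{0,1\}^E)$. However, the optimal value of (1) is one.

## 3 Polyhedral Relations for Monotone Sets

We first show that, in a directed graph, the constraints (2) and the inequalities with nonnegative coefficients can be treated separately. A vector *dominates* another one if it is at least as large in every coordinate.

**Theorem 1.** *Let $G$ be directed and $X$ be monotone. A point satisfying (2) belongs to $P_1(X)$ if and only if it dominates a point of $P_1(X)$.*

*Proof.* Necessity is trivial. Let $(x,u)$ satisfy (2) and dominate $(x',u')\in P_1(X)$. Choose a random feasible solution with expectation $(x',u')$.

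Since $G$ is directed, every variable has exactly one upper bound in (2), which we call its parent. The parent of $u_{v,1}$ is the constant one. We adjust the variables one at a time, treating parents first.

Suppose that the current variable has expectation $\alpha'$ and target value $\alpha>\alpha'$. Its parent already has its target expectation $\beta$, and $\beta\ge\alpha$ by (2). The event that the parent is one and the variable is zero has probability $\beta-\alpha'$. On this event, switch the variable to one with probability $(\alpha-\alpha')/(\beta-\alpha')$. This preserves (2), and it preserves membership in $X$ by monotonicity. The expectation of the variable becomes $\alpha$, and no other variable changes. In the end, the random feasible solution has expectation $(x,u)$. ∎

We now transfer this result to the smaller models. For a given $x\in[0,1]^E$, put

$$\mu_{v,i}=\max\{x_e\mid e\in E_{v,i}\}.$$

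**Lemma 1.** *Let $G$ be directed, $X$ be monotone, and $x\in[0,1]^E$. Then $(x,y)\in P_2(X)$ if and only if some $(x',u')\in P_1(X)$ satisfies $x'\le x$ and*

$$\sum_i\Delta_{v,i}\max\{\mu_{v,i},u'_{v,i}\}\le y_v\qquad\text{for all }v\in V.$$

*The same holds for $P_3(X)$ if the sum of the left-hand sides is compared with $y$.*

*Proof.* Necessity follows from (3), because (2) implies $u\ge\mu$. Conversely, let $u$ be the coordinatewise maximum of $\mu$ and $u'$. Then $(x,u)$ satisfies (2) and dominates $(x',u')$. Now apply Theorem 1 and (3). ∎

For nonnegative vectors $b$ and $\sigma$, define

$$D(b,\sigma)=\min\{b^\top x+\sigma^\top u\mid(x,u)\in P_1(X)\}.$$

Choose $\lambda\in\mathbb R^V_{\ge0}$, $b\in\mathbb R^E_{\ge0}$, numbers $0\le\sigma_{v,i}\le\lambda_v\Delta_{v,i}$, and arcs $e(v,i)\in E_{v,i}$. The corresponding *splitting inequality* is

$$\lambda^\top y+b^\top x\ \ge\ D(b,\sigma)+\sum_{v,i}(\lambda_v\Delta_{v,i}-\sigma_{v,i})\,x_{e(v,i)}.\tag{4}$$

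The part $\sigma_{v,i}$ of each cost increment pays for connectivity, and the remainder enters a star inequality. The inequalities of [6] arise for $b=0$ and $\sigma=0$, with $e(v,i)$ the first arc of $E_{v,i}$ in a fixed order of $E$.

**Theorem 2.** *Let $G$ be directed and $X$ be monotone. Then $P_2(X)$ is described by $0\le x\le1$ and the inequalities (4). The same holds for $P_3(X)$, with all $\lambda_v$ equal to a common $\lambda\in\{0,1\}$ and with $\lambda y$ in place of $\lambda^\top y$.*

*Proof.* For $(x,y)\in P_2(X)$, choose $u$ as in (3). Then

$$\lambda^\top y+b^\top x\ \ge\ (b^\top x+\sigma^\top u)+\sum_{v,i}(\lambda_v\Delta_{v,i}-\sigma_{v,i})u_{v,i}.$$

As $u_{v,i}\ge x_{e(v,i)}$, this implies (4).

Now let $x\in[0,1]^E$ and $(x,y)\notin P_2(X)$. By Lemma 1, the system

$$x'\le x,\qquad u'\le\mu+\theta,\qquad\sum_i\Delta_{v,i}(\mu_{v,i}+\theta_{v,i})\le y_v\quad(v\in V)$$

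has no solution with $(x',u')\in P_1(X)$ and $\theta\ge0$. Farkas' lemma gives $b,\sigma,\lambda\ge0$ such that

$$b^\top x'+\sigma^\top u'+\sum_{v,i}(\lambda_v\Delta_{v,i}-\sigma_{v,i})(\mu_{v,i}+\theta_{v,i})\ >\ \lambda^\top y+b^\top x$$

for all $(x',u')\in P_1(X)$ and all $\theta\ge0$. Letting $\theta_{v,i}$ grow shows that $\sigma_{v,i}\le\lambda_v\Delta_{v,i}$. Set $\theta=0$, let $(x',u')$ attain $D(b,\sigma)$, and let $e(v,i)$ attain $\mu_{v,i}$. We obtain a violated inequality (4).

For $P_3(X)$, the same arguments apply with a single multiplier $\lambda$, which can be scaled to zero or one. ∎

**Corollary 1.** *Consider a class of directed instances with monotone $X$ for which a solution attaining $D(b,\sigma)$ can be found in polynomial time for all rational $b,\sigma\ge0$. Then separation from all three polyhedra takes polynomial time.*

*Proof.* Linear optimization and separation are polynomially equivalent for rational polyhedra whose vertices and extreme rays have polynomial encoding length [16]. We can thus separate from the set of points dominating a point of $P_1(X)$, and by Theorem 1 from $P_1(X)$ itself. Hence we can optimize over $P_1(X)$, and by (3) over the other two polyhedra. A further application of the equivalence completes the proof. ∎

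Theorem 2 is only as explicit as the function $D$. In the next section, we determine this function for $X_p$.

## 4 Polyhedral Properties in the Constrained Case

In this section, $G$ is directed and $p$ is an intersecting supermodular requirement. Choose $S\in\mathcal F$ and a level $r_v\in\{1,\dots,d_v+1\}$ for each $v\in S$. The corresponding *mixed cut inequality* is

$$\sum_{v\in S}\Big(u_{v,r_v}+x\big((\delta(S)\cap E_v)\setminus E_{v,r_v}\big)\Big)\ \ge\ p(S).\tag{5}$$

It is valid for $P_1(X_p)$. Indeed, a selected arc of $v$ that leaves $S$ either appears in the term of $v$ or forces $u_{v,r_v}=1$. For right-hand side one, the extreme choices of the levels give the usual cut inequalities in $x$ alone, and cut inequalities in the range variables alone as in [2, 4].

Our aim is to show that no other inequality is needed. We use the auxiliary polytope

$$Z=\{z\in\mathbb R^E_{\ge0}\mid z(E_v)\le1\text{ for all }v\in V,\ \ z(\delta(S))\ge p(S)\text{ for all }S\in\mathcal F\}.$$

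The next two lemmas follow the uncrossing method of Edmonds and Giles [11] and Frank [14]. We include their short proofs. A family of sets is *laminar* if any two of its members are disjoint or nested.

**Lemma 2.** *For every $\pi\in\mathbb R^{\mathcal F}_{\ge0}$ there is a vector $\pi'\in\mathbb R^{\mathcal F}_{\ge0}$ with laminar support such that*

$$\sum_S\pi'_Sp(S)\ge\sum_S\pi_Sp(S)\qquad\text{and}\qquad\sum_{S:\,e\in\delta(S)}\pi'_S\le\sum_{S:\,e\in\delta(S)}\pi_S\quad\text{for all }e\in E.$$

*Proof.* The vectors $\pi'\ge0$ that satisfy these inequalities and $\sum_S\pi'_S=\sum_S\pi_S$ form a nonempty compact set. Choose one that maximizes $\sum_S\pi'_S|S|^2$.

Suppose that two sets $S,S'$ in its support intersect and are not nested. Move a small amount of weight from $S$ and $S'$ to $S\cap S'$ and $S\cup S'$. The first inequality is preserved by supermodularity. The others are preserved because no arc leaves more of the two new sets than of the two old ones. The maximized sum strictly increases, a contradiction. ∎

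**Lemma 3.** *All vertices of $Z$ are integer.*

*Proof.* It suffices to show that the minimum of every integer objective over $Z$ is an integer [11]. By Lemma 2, there is an optimal dual solution whose multipliers for the cut constraints have laminar support $\mathcal L$. The minimum therefore does not change if we drop the cut constraints outside $\mathcal L$.

Arrange the remaining rows in a rooted forest. The sets of $\mathcal L$ are ordered by inclusion, and the row of $E_v$ is a leaf below the smallest set containing $v$, if there is one. The column of an arc $vw$ has ones in the row of $E_v$ and in the rows of the sets that contain $v$ but not $w$. These rows form an upward path in the forest. The matrix is thus a network matrix and hence totally unimodular, so the minimum is an integer. ∎

The third lemma is a form of the polymatroid greedy algorithm. Fix a point $(x,u)$ satisfying (2). For $v\in V$ and $A\subseteq E_v$, define

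$$Y_v=\{z\in\mathbb R^{E_v}\mid 0\le z_e\le x_e\text{ for all }e,\ \ z(E_{v,i})\le u_{v,i}\text{ for all }i\},$$

$$\rho_v(A)=\min\{u_{v,r}+x(A\setminus E_{v,r})\mid 1\le r\le d_v+1\}.$$

**Lemma 4.** *For every chain $A_1\subseteq\dots\subseteq A_q\subseteq E_v$, some $z\in Y_v$ satisfies $z(A_j)\ge\rho_v(A_j)$ for all $j$.*

*Proof.* Start with $z=0$. Go through the arcs of $A_1$, then those of $A_2\setminus A_1$, and so on. Raise each coordinate as far as possible within $Y_v$.

Consider the moment when $A_j$ has been completed. Then $z$ vanishes outside $A_j$. Let $r$ be the smallest index with $z(E_{v,r})=u_{v,r}$. It exists, since $d_v+1$ has this property. An arc $e\in A_j\setminus E_{v,r}$ occurs in no tight level constraint, so its increase was stopped by the bound $z_e=x_e$. Hence

$$z(A_j)=u_{v,r}+x(A_j\setminus E_{v,r})\ge\rho_v(A_j).$$

Later steps do not change $z(A_j)$. ∎

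**Theorem 3.** *Let $G$ be directed and $p$ be an intersecting supermodular requirement. Then $P_1(X_p)$ is described by the constraints (2) and the mixed cut inequalities (5).*

*Proof.* Let $(x,u)$ satisfy (2) and (5). The sets $E_v$ partition $E$, so $Y=\prod_vY_v$ is a nonempty polytope in $\mathbb R^E_{\ge0}$.

We claim that some $z\in Y$ satisfies $z(\delta(S))\ge p(S)$ for all $S\in\mathcal F$. Otherwise, Farkas' lemma gives $\pi\ge0$ with

$$\sum_S\pi_S\,z(\delta(S))<\sum_S\pi_S\,p(S)\qquad\text{for all }z\in Y.$$

By Lemma 2, we may assume that $\pi$ has laminar support $\mathcal L$. For each node $v$, the members $S$ of $\mathcal L$ containing $v$ form a chain, and so do the corresponding sets $\delta(S)\cap E_v$. Applying Lemma 4 at every node, we find a single $z\in Y$ with

$$z(\delta(S))\ \ge\ \sum_{v\in S}\rho_v(\delta(S)\cap E_v)\ \ge\ p(S)\qquad\text{for all }S\in\mathcal L.$$

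The last inequality is (5) for the levels attaining the minima. This contradiction proves the claim.

Let $z$ be as in the claim. Since $z(E_v)\le u_{v,1}\le1$, we have $z\in Z$. Consider the linear map

$$\varphi(z)=\big(z,\ (z(E_{v,i}))_{v,i}\big).$$

By Lemma 3, each vertex of $Z$ is an arc set with at most one arc out of every node. Its arcs have distinct tails, so it belongs to $X_p$, and $\varphi$ maps it to a feasible solution. Therefore $\varphi(Z)\subseteq P_1(X_p)$. Finally, $z\in Y$ means that $(x,u)$ dominates $\varphi(z)$. By Theorem 1, $(x,u)\in P_1(X_p)$. ∎

The claim in this proof resembles the reduction of directed hypergraphs to digraphs in [15]. Here it is carried out fractionally, under arc and level capacities at the same time.

**Corollary 2.** *Under the assumptions of Theorem 3, the polyhedra $P_2(X_p)$ and $P_3(X_p)$ are described as in Theorem 2, with*

$$D(b,\sigma)=\min_{z\in Z}\sum_{e\in E}L_ez_e,\qquad L_e=b_e+\sum_{i\le\ell_v(e)}\sigma_{v,i}\quad(e\in E_v).$$

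*For $x\in[0,1]^E$, we have $(x,y)\in P_2(X_p)$ if and only if some $z\in Z$ satisfies $z\le x$ and*

$$\sum_i\Delta_{v,i}\max\{\mu_{v,i},\,z(E_{v,i})\}\le y_v\qquad\text{for all }v\in V.\tag{6}$$

*Proof.* The last proof shows that $\varphi(Z)\subseteq P_1(X_p)$ and that every point of $P_1(X_p)$ dominates a point of $\varphi(Z)$. We may thus replace $P_1(X_p)$ by $\varphi(Z)$ in the definition of $D$ and in Lemma 1. ∎

For unicast, the constant in (4) is the length of a shortest path with respect to $L$. For several sources, it is the minimum length of a system of disjoint paths. For convergecast, it is the minimum length of a spanning arborescence directed towards $t$. By Corollary 1, separation from all three polyhedra takes polynomial time in each of these cases.

## 5 Special Network Topologies

We now compare the three models in the scenarios considered in [6]. Section 5.1 gives combinatorial separation algorithms for unicast and disjoint paths. Sections 5.2 and 5.3 deal with multicast and symmetric connections, which are not covered by Theorem 3.

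In the directed case, we use an auxiliary network $K$. Networks of this kind are familiar from polymatroidal flows [21] and wireless multicast [26]. Attach to every node $v$ a directed path $v=v^0,v^1,\dots,v^{d_v}$, and replace each arc $e=vw$ by an arc from $v^{\ell_v(e)}$ to $w$. We associate this arc with $x_e$, and the *level arc* $v^{i-1}v^i$ with $u_{v,i}$. The network $K$ has at most $2m$ arcs, and vectors $(x,u)$ are vectors on these arcs.

### 5.1 Unicast and Disjoint Paths

Let $\Phi$ be the set of flows in $K$ that send one unit from each node of $R$ to $t$ and have all values in $[0,1]$.

**Lemma 5.** *Every point of $P_1(X_R)$ dominates a point of $\Phi$, and every point of $\Phi$ dominates a point of $P_1(X_R)$.*

*Proof.* A system of paths as in Section 2.3(a) gives arc-disjoint paths in $K$. Their incidence vector is a feasible solution and belongs to $\Phi$. Every feasible solution dominates such a vector.

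Conversely, every vertex of $\Phi$ is a binary flow, and so contains arc-disjoint paths from the nodes of $R$ to $t$. A node of $V\setminus\{t\}$ has at most one outgoing arc in $K$ and hence lies on at most one of these paths. Thus every vertex of $\Phi$ also dominates a vector of the above type. Both statements follow by convexity. ∎

**Theorem 4.** *Let $G$ be directed, and assume that the costs have been sorted. Separation from $P_1(X_R)$ reduces in linear time to one maximum flow problem. Separation from $P_3(X_R)$ reduces in linear time to one maximum flow problem and one minimum cost flow problem, for which optimal node potentials are required. All networks have $O(m)$ arcs.*

*Proof.* Given $(x,u)$, first check (2). By Theorem 1 and Lemma 5, it remains to decide whether the capacities $(x,u)$ admit a flow in $\Phi$. If they do not, a minimum cut gives a node set $W$ of $K$ with $t\notin W$ whose outgoing capacity is less than $|W\cap R|$. The corresponding cut inequality is valid by Lemma 5.

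Given $(x,y)$, check $0\le x\le1$ and apply the first algorithm to $(x,\mathbf 1)$. If it returns an inequality, substitute $u=\mathbf 1$. The result is valid for $X_R$ and violated by $x$.

Otherwise, consider the following feasible flow problem. The arc of $x_e$ has capacity $x_e$ and cost zero. Each level arc is replaced by an arc of capacity one and cost zero, followed by two parallel arcs. The first has capacity $\mu_{v,i}$ and cost zero. The second has infinite capacity and cost $\Delta_{v,i}$. All $\mu_{v,i}$ are found in one pass through the sorted arcs.

Let $\omega$ be the minimum cost of sending one unit from each source to $t$. By Lemmas 1 and 5,

$$(x,y)\in P_3(X_R)\iff y\ge\Delta^\top\mu+\omega.$$

Take optimal node potentials. The positive parts of the potential differences along the arcs of capacities $x_e$ and $\mu_{v,i}$ are optimal multipliers $b_e$ and $\sigma_{v,i}$ for these capacities. Dual feasibility on the uncapacitated arcs gives $\sigma\le\Delta$.

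Moving these capacity constraints into the objective with their optimal multipliers does not change the optimal value. As $\sigma\le\Delta$, the first of the two parallel arcs is then at least as cheap as the second. Using Lemma 5, we obtain

$$\omega=\min_{(x',u')\in\Phi}(b^\top x'+\sigma^\top u')-b^\top x-\sigma^\top\mu=D(b,\sigma)-b^\top x-\sigma^\top\mu.$$

This equation determines $D(b,\sigma)$. Let $\lambda=1$ and let $e(v,i)$ attain $\mu_{v,i}$. At the given point, (4) then reads $y\ge\Delta^\top\mu+\omega$. It is thus violated whenever $(x,y)\notin P_3(X_R)$. ∎

Suppose that the costs and the capacities become integers of polynomial magnitude after scaling. Then the randomized algorithms for flows [8] and for shortest paths with negative lengths [7], the latter giving the potentials, solve both separation problems in time $m^{1+o(1)}$.

For convergecast, the inequalities (5) are those of the unicast problems with sources $s\in V\setminus\{t\}$. By Theorem 3, separation from the standard polytope therefore takes $|V|-1$ maximum flow computations.

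Without constraints, the two mixed-integer models are separated by essentially the same algorithm [6]. For $X_R$, Lemmas 1 and 5 express membership in $P_2(X_R)$ as a linear system with $O(m)$ nonzero coefficients. The next result shows that general linear systems do occur in this way.

**Theorem 5.** *Let $A$ be a matrix with $N$ nonzero entries, all equal to $\pm1$, and without zero rows or columns. Let $\beta$ be a rational vector. With $O(N)$ operations, one can construct an acyclic unicast instance with costs in $\{0,1,2\}$ and a point $(x,y)$ such that*

$$(x,y)\in P_2(X_{\{s\}})\iff A\xi=\beta\text{ has a solution with }0\le\xi\le1.$$

*Proof.* We first rewrite the system as a three-way transportation problem, in the spirit of [9, 23]. For each nonzero entry $(r,j)$, introduce variables $\xi_{rj},\bar\xi_{rj}\in[0,1]$. They are subject to three classes of equations.

- Class 0 consists of the equations $\xi_{rj}+\bar\xi_{rj}=1$.
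- Class 2 consists of the equations $\xi_{rj}+\bar\xi_{r'j}=1$, where $r'$ follows $r$ in a fixed cyclic order of the nonzero entries of column $j$. Together with class 0, they make all $\xi_{rj}$ copies of one value $\xi_j$.
- Class 1 has two equations for each row $r$. Let the row have $n_r$ nonzero entries, and let $\beta'_r$ be $\beta_r$ plus the number of its negative entries. The equations are

$$\sum_{A_{rj}=1}\xi_{rj}+\sum_{A_{rj}=-1}\bar\xi_{rj}=\beta'_r,\qquad\sum_{A_{rj}=1}\bar\xi_{rj}+\sum_{A_{rj}=-1}\xi_{rj}=n_r-\beta'_r.$$

We may assume $0\le\beta'_r\le n_r$, since otherwise the given system is infeasible and we output a fixed negative instance. The new system is equivalent to the given one. Each of its $2N$ variables occurs in exactly one equation of each class, and the right-hand sides in each class sum to $N$.

Besides $s$ and $t$, the graph has a node for each variable and for each equation. Put $\gamma=1/(8N)$. In the following list of arcs, $n$ is the number of terms of an equation and $h$ is its right-hand side.

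| arc | cost | value of $x$ |
|---|---|---|
| from $s$ to a variable | 0 | $4\gamma$ |
| from a variable to its equation of class $j$ | $j$ | $2\gamma$ |
| from a variable to $t$ | 2 | $2\gamma$ |
| from an equation of class 0 or 2 to $t$ | 0 | $\gamma h$ |
| from an equation of class 1 to $t$ | 0 | $2\gamma(n-h)$ |

Set $y_v=6\gamma$ at the variable nodes and $y_v=0$ elsewhere.

Every point of $Z$ dominates a unit flow from $s$ to $t$. As the graph is acyclic, every such flow lies in $Z$. By Corollary 2, $(x,y)\in P_2(X_{\{s\}})$ if and only if some unit flow $z\le x$ satisfies (6).

The capacities of the arcs leaving $s$ sum to $8N\gamma=1$. Those of the arcs entering $t$ sum to $(4N+N+N+2N)\gamma=1$. All these arcs are therefore saturated.

At a variable node $v$, the arc to $t$ has the highest level and carries $2\gamma=\mu_{v,i}$ units. Hence (6) becomes $\sum_{e\in E_v}c_ez_e\le6\gamma$. At all other nodes it holds trivially. Let $z_0,z_1,z_2$ be the flows from $v$ to its three equations. The conditions at $v$ are

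$$z_0+z_1+z_2=2\gamma,\qquad z_1+2z_2\le2\gamma,$$

so that $z_2\le z_0$. Summed over all variable nodes, both $z_0$ and $z_2$ give $\gamma N$. Thus $z_0=z_2$ at every variable node, and

$$(z_0,z_1,z_2)=\gamma\,(\zeta_v,\ 2-2\zeta_v,\ \zeta_v)$$

for some $\zeta_v\in[0,1]$. Flow conservation at the equation nodes says precisely that $\zeta$ solves the three classes of equations. Conversely, every solution $\zeta$ defines a suitable flow by this formula. ∎

### 5.2 Multicast

Let $s$ be a source and $T\subseteq V\setminus\{s\}$ be a set of $k\ge1$ terminals. Let $X^T$ consist of the arc sets containing a path from $s$ to every terminal. For the upper bound below, we combine Theorem 1 with the recursion of Dreyfus and Wagner [10], written as a linear program as in [22].

**Theorem 6.** *For every directed graph, the polyhedra $P_1(X^T)$, $P_2(X^T)$, and $P_3(X^T)$ have extended formulations of size $O(3^km)$. For every even $k$, there is an instance with $O(k^2)$ arcs for which each of them requires size $2^{\Omega(k)}$.*

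*Proof.* Introduce a variable $g_{a,J}\ge0$ for each arc $a$ of $K$ and each nonempty $J\subseteq T$. Introduce a variable $h_{w,\{J,J'\}}\ge0$ for each node $w$ of $K$ and each pair of disjoint nonempty subsets of $T$. For every pair $(w,J)$, except the pairs $(t,\{t\})$ with $t\in T$, require

$$\sum_{a\text{ leaves }w}g_{a,J}+\sum_{\{J_1,J_2\}:\,J_1\cup J_2=J}h_{w,\{J_1,J_2\}}-\sum_{a\text{ enters }w}g_{a,J}-\sum_{J'}h_{w,\{J,J'\}}=\begin{cases}1&\text{if }(w,J)=(s,T),\\0&\text{otherwise.}\end{cases}$$

Finally, let $q=(x,u)$ satisfy (2) and $q_a\ge\sum_Jg_{a,J}$ for all arcs $a$. This system has size $O(3^km)$.

Every feasible solution contains an arborescence in $K$ that is rooted at $s$, reaches all terminals, and has only terminals as leaves. Set $g_{a,J}=1$ if $J$ is the set of terminals below its arc $a$. At each of its nodes $w$, use the variables $h$ to split the terminals below $w$ successively into the sets of the outgoing arcs, and $\{w\}$ if $w\in T$. This shows that the projection of the system contains $P_1(X^T)$.

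Conversely, let $q$ belong to the projection, and regard $L=(b,\sigma)\ge0$ as arc lengths in $K$. Let $\tau(w,J)$ be the minimum length of an arc set containing paths from $w$ to all nodes of $J$. An inclusion-minimal such set for $(s,T)$ is a feasible solution, because each node $v^i$ with $i\ge1$ has only one entering arc. Hence $\tau(s,T)=D(b,\sigma)$.

Truncate all values of $\tau$ at this number, so that they are finite. For every arc $a=ww'$ and all disjoint $J,J'$, we have

$$\tau(w,J)\le L_a+\tau(w',J),\qquad\tau(w,J\cup J')\le\tau(w,J)+\tau(w,J').$$

Moreover, $\tau(t,\{t\})=0$. Multiplying the equation of $(w,J)$ by $\tau(w,J)$ and summing gives

$$D(b,\sigma)\le\sum_{a,J}L_a\,g_{a,J}\le L^\top q.$$

As this holds for all $L\ge0$, the point $q$ dominates a point of $P_1(X^T)$. By Theorem 1, $q\in P_1(X^T)$. The formulations of the other two polyhedra follow from (3).

For the lower bound, create a relay node for each pair of terminals. It has an arc of cost zero from $s$ and arcs of cost one to its two terminals. The inequality $y\ge k/2$ is valid for $P_3(X^T)$. At the vertices of the corresponding face, the transmitting relays form a perfect matching of $T$ and use both of their outgoing arcs. Projecting onto one outgoing arc of each relay thus gives the perfect matching polytope of the complete graph on $k$ nodes. All extended formulations of this polytope have size $2^{\Omega(k)}$ [24]. ∎

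In particular, complete formulations of polynomial size exist for $k=O(\log m)$.

Suppose instead that paths are required for a fixed number of arbitrary source–sink pairs. Computing $D$ is then a directed Steiner network problem in $K$. This problem is solvable in polynomial time for any fixed number of pairs [12], so Corollary 1 applies.

### 5.3 Symmetric Connections

In an undirected graph, each variable $x_e$ has two upper bounds in (2), and the proof of Theorem 1 breaks down. Minimizing the total power needed to connect two nodes is still a shortest path problem [2]. Nevertheless, the associated polyhedra are intractable.

We use the correlation polytope $\operatorname{COR}(n)=\operatorname{conv}\{\xi\xi^\top\mid\xi\in\{0,1\}^n\}$. Linear optimization over it contains the maximum cut problem, and all its extended formulations have size $2^{\Omega(n)}$ [13].

**Theorem 7.** *Let $G$ be undirected with unit costs, and let $X$ consist of all edge sets containing a path between two given nodes. Linear optimization over each of $P_1(X)$, $P_2(X)$, and $P_3(X)$ is NP-hard. For infinitely many $m$, there are instances with $m$ edges for which all extended formulations of these polyhedra have size $2^{\Omega(\sqrt m)}$.*

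*Proof.* For $j=0,\dots,n$, create nodes $v_{j,i}$ with $0\le i\le n$, and nodes $w^0_{j,i},w^1_{j,i}$ with $1\le i\le n$. The node $w^\alpha_{j,i}$ *owns* edges to $v_{j,i-1}$ and $v_{j,i}$. If $j\ge1$, it also owns an edge to $w^\alpha_{0,i}$. Each $v_{j,i}$ has an edge to a private new node, and this edge is owned by both of its ends. The two nodes to be connected are $v_{0,0}$ and $v_{0,n}$.

The graph has $\Theta(n^2)$ edges. Every node $v$ owns a set $O_v$ of one, two, or three incident edges. We pass to a face of $P_3(X)$ in four steps.

First, the inequality

$$y\ge\sum_v\frac{x(O_v)}{|O_v|}$$

is valid. At the vertices of the face it defines, $x_e=f_v(x)$ holds for all $v$ and all $e\in O_v$. We write $[v]$ for this value, which is a coordinate of $x$. If $v$ owns an edge to $w$, then $[v]\le[w]$.

Second, every path from $v_{0,0}$ to $v_{0,n}$ contains, for each $i\ge1$, some node $w^\alpha_{j,i}$. Hence

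$$[w^0_{0,i}]+[w^1_{0,i}]\ge1$$

is valid on the first face. We require equality for all $i$ and put $\xi_i=[w^1_{0,i}]$.

Third, at most one of $[w^0_{j,i}]$ and $[w^1_{j,i}]$ can now be one at any vertex. The inequalities

$$[w^0_{j,i}]+[w^1_{j,i}]\le[v_{j,i-1}],\qquad[w^0_{j,i}]+[w^1_{j,i}]\le[v_{j,i}]$$

are therefore valid, and we require equality for all $i,j\ge1$. Then $[v_{j,i}]$ has a value $\eta_j$ that does not depend on $i$. At every vertex,

$$[w^1_{j,i}]=\xi_i\eta_j,\qquad[w^0_{j,i}]=(1-\xi_i)\eta_j.$$

All pairs $\xi,\eta\in\{0,1\}^n$ occur. Indeed, give the nodes $v_{0,i}$ the value one, give each private node the value of its neighbor, and define the other values as above. Select the edges owned by the nodes of value one. These edges cover exactly the nodes of value one and contain the required path.

Fourth, we require equality in the valid inequalities $[w^0_{i,i}]\ge0$ and $[w^1_{i,i}]\le[w^1_{0,i}]$. This is equivalent to $\xi=\eta$. The projection of the resulting face onto the coordinates $[w^1_{j,i}]$ with $i,j\ge1$ is $\operatorname{COR}(n)$. The lower bound follows for $P_3(X)$, and hence for all three polyhedra.

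In each of the four steps, six times the total slack is an integer of polynomial magnitude at every vertex of $P_3(X)$. Weights of polynomial encoding length thus turn the successive minimization of the four slacks, followed by a given objective on $\operatorname{COR}(n)$, into a single linear objective. So optimization over $P_3(X)$ is NP-hard. By (3), it is a special case of optimization over $P_1(X)$ and over $P_2(X)$. ∎

## 6 Conclusion

For directed graphs, the complete descriptions of [6] extend to all intersecting supermodular requirements. The constraints also reveal a difference between the models: for unicast and disjoint paths, the standard model and the most compact model are separated by network flows, whereas the model with one variable per node encodes general linear systems. We have not determined which of the inequalities (4) and (5) induce facets, and we have not tested them in a branch-and-cut algorithm.

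For disjoint paths and convergecast, polynomial separability does not depend on the costs being weighted maxima. Let each $f_v$ be a submodular function on the arcs leaving $v$, given by an oracle with values of polynomial encoding length. For an objective $a^\top x+\lambda^\top y$ with $\lambda\ge0$, the values

$$g_v(A)=\min\{a(B)+\lambda_vf_v(B)\mid A\subseteq B\subseteq E_v\}$$

can be computed by submodular minimization [16]. Every minimal topology has at most one arc out of each node. The optimum over $P_2(X)$ is therefore $\sum_vg_v(\emptyset)$ plus the minimum length of a topology under the nonnegative lengths $g_v(\{e\})-g_v(\emptyset)$. Hence optimization and separation for $P_2(X)$ and $P_3(X)$ take polynomial time in this setting as well.
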